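\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=22mm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cond}{Condition}
\renewcommand{\theCond}{\Alph{Cond}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mac}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\tilde{\mathcal{R}}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Existence of Weight Functions in Functional Multiple-Set Canonical Correlation Analysis: From a Sufficient Condition to an Exact Criterion}
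\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yamamoto and Terada (2026) proved that population functional multiple-set canonical correlation analysis (P-FMCCA) has square-integrable weight functions when one particular weighted sum of squared cross-correlations of Karhunen--Lo\`eve scores is finite.
We determine all weighted sums with this property, for arbitrary marginal covariance operators.
Regard the coefficients of the sum as costs on the edges of a graph whose vertices are scores, or finite groups of scores.
Finiteness of the sum guarantees existence if and only if the costs are bounded away from zero and, along walks of $n$ steps from each fixed vertex, the reciprocal of the last eigenvalue is at most $C^n n!$ times the product of the costs.
Otherwise there is a Gaussian process with a finite sum for which even the first component does not exist.
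The criterion requires neither a Hilbert--Schmidt correlation operator nor bounded regression operators, and the factor $n!$ cannot be obtained from a common invariant space as in Krein's two-norm theorem.
As an application, we find the sharp order, $\log(1/\zeta)/\log\log(1/\zeta)$, of the eigenvalue ratios that may be left unpenalized at level $\zeta$.
We also prove that functional homogeneity analysis and P-FMCCA are equivalent on the whole space.
\end{abstract}

\noindent Keywords: Functional data analysis; Multiple-set canonical correlation analysis; Canonical weight function; Fredholm minors; Homogeneity analysis

\section{Introduction}

In many studies each subject contributes several curves, for instance the trajectories of different biomarkers.
Functional data analysis treats these curves as random elements of a Hilbert space \citep{RS05}.
One of its tasks is to find the features of the curves that vary together and to display them as functions that can be interpreted.

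Canonical correlation analysis (CCA) does this for two random vectors \citep{Hot36}, and its multiple-set version does so for several \citep{Car68,Ket71}.
For curves, the supremum that defines a canonical component need not be attained by square-integrable weight functions.
\citet{He03} gave a summability condition on the Karhunen--Lo\`eve (KL) scores of two processes under which it is attained.
Other authors change the problem or the model: \citet{Cup08} regularize, \citet{EH08} enlarge the set of variates, and \citet{BL24} assume that finitely many scores carry the dependence.

For more than two processes, \citet{Hw12} proposed a sample method, and \citet{Gor25} studied regularized estimators.
The unregularized population problem, P-FMCCA, was formulated by \citet{YT26}, whose work is the closest to ours.
Their main theorem solves it through the eigenfunctions of a correlation operator.
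Its hypothesis, modeled on that of \citet{He03}, is that the squared cross-correlations of the KL scores remain summable after division by the marginal eigenvalues.
They show by an example that the undivided sum is not enough.

Classical operator theory narrows the gap between these two sums.
By a theorem of \citet{Kr47}, a compact operator that is symmetric for a weaker inner product acquires no new eigenvectors with nonzero eigenvalues when the space is completed; see also \citet{Lax54} and \citet{KP18}.
Applied to P-FMCCA, it gives existence whenever the regression operators between the processes are compact.
We regard this consequence as known.
A related literature asks when off-diagonal decay of a matrix passes to its inverse \citep{GL06}, for classes of matrices that form Banach algebras.
The classes arising here need not be algebras, and to our knowledge it has not been determined which summability conditions guarantee that weight functions exist.

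This paper answers that question, and it makes three contributions.
First, we characterize the weighted summability conditions under which the conclusion of the main theorem of \citet{YT26} holds (Theorem~\ref{thm:main}).
The criterion is a growth bound $C^nn!$ on an explicit sequence, whereas a two-norm argument for the same class of processes reaches at most $C^n$.
A rescaled form of the result contains the consequence of Krein's theorem just described.
Second, we derive an explicit condition that allows unbounded regression operators, and we show that its logarithmic threshold is sharp (Theorem~\ref{thm:log}).
Third, we prove the whole-space equivalence of P-FMCCA and functional homogeneity analysis, which \citet{YT26} list as unresolved (Theorem~\ref{thm:hom}).

Section~\ref{sec:form} recalls the population problem.
Section~\ref{sec:main} states the criterion, and Section~\ref{sec:explicit} applies it.
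Section~\ref{sec:hom} treats homogeneity analysis, and Section~\ref{sec:end} notes what remains open.
The theorems are proved in the Appendix, and the lemmas and propositions in the Supplementary Material that follows the references.

\section{Population formulation of functional multiple-set canonical correlation analysis}
\label{sec:form}

We follow the formulation of \citet{YT26} and then write it in KL coordinates.

\subsection{Notation and data structure}

Let $P\ge2$, and let $L_2^P$ be the product of $P$ copies of the real space $L_2(\mac T)$, where $\mac T$ is a compact interval.
We write $\lan\cdot,\cdot\ran$ and $\|\cdot\|$ for Hilbert-space inner products and norms; for an operator or a matrix, $\|\cdot\|$ is the operator norm.
Let $\bs X=(X_1,\dots,X_P)^\top$ be a centered random element of $L_2^P$ with $0<\E\|\bs X\|^2<\infty$.
Its covariance operator $\V$ has blocks $\V_{pq}$.
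Put $\W=\diag(\V_{11},\dots,\V_{PP})$ and $\V_\star=\V-\W$.
Mean-square continuity, which is a property of the marginal covariance functions alone, is not needed.

Write $X_p=\sum_i\xi_{pi}\phi_{pi}$ for the KL expansion, where $\zeta_{p1}\ge\zeta_{p2}\ge\cdots$ are the positive eigenvalues of $\V_{pp}$.
Let $\mac J$ be the set of the pairs $j=(p,i)$ that occur, so that $\sum_{j}\zeta_j<\infty$.
Let $\bs e_j\in L_2^P$ have $p$th component $\phi_{pi}$ and zeros elsewhere.
We identify $\mac H=(\ker\W)^\perp$ with $\ell^2(\mac J)$ through the basis $(\bs e_j)$.
The domain of $\W^{-1/2}$ is the dense subspace
\[
F_W=\W^{1/2}L_2^P=\Big\{x\in\mac H:\ \sum_j x_j^2/\zeta_j<\infty\Big\},
\]
which we equip with the norm $\|\W^{-1/2}x\|$.
Set $\omega_{jj'}=\Corr(\xi_j,\xi_{j'})$ if $j$ and $j'$ belong to different variables, and $\omega_{jj'}=0$ otherwise.

\subsection{Population formulation of FMCCA}

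For $\al\in L_2^P$, let $\eta(\al)=\lan\al,\bs X\ran$ and $\ell(\al)=\E[\eta(\al)^2]=\lan\al,\V\al\ran$.
The $k$th P-FMCCA problem is
\begin{equation}\label{eq:problem}
\text{maximize }\ell(\al)\quad\text{subject to}\quad\lan\al,\W\al\ran=1,\qquad \E[\eta(\al)\eta_l]=0\quad(l<k).
\end{equation}
Its supremum is denoted by $\rho_k$.
A maximizer $\al_k$, if there is one, is a $k$th weight function, and $\eta_k=\eta(\al_k)$ is the corresponding canonical variate.
The following facts are standard; the factorization in (a) goes back to \citet{Bak73}.

\begin{prop}\label{prop:basic}
\begin{itemize}
\item[(a)] The matrix $(\omega_{jj'})$ defines a bounded self-adjoint operator $\R$ on $\mac H$, and $\V=\W^{1/2}(I+\R)\W^{1/2}$.
\item[(b)] A function $\al$ solves the first problem \eqref{eq:problem} if and only if $\W^{1/2}\al$ maximizes $\lan x,\R x\ran$ over the unit sphere of $\mac H$.
\item[(c)] Given $\W$, every symmetric matrix on $\mac J$ that vanishes within each variable and has operator norm at most one is the operator $\R$ of a Gaussian process with marginal covariance $\W$.
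\end{itemize}
\end{prop}

\section{Well-definedness and solutions of the P-FMCCA problem}
\label{sec:main}

In the present notation, Conditions 1, 2 and 3 of \citet{YT26} read
\[
\text{(YT1)}\ \ \sum_{j,j'}\omega_{jj'}^2<\infty,\qquad
\text{(YT2)}\ \ \sum_{j,j'}\frac{\omega_{jj'}^2}{\zeta_j}<\infty,\qquad
\text{(YT3)}\ \ \sum_{j,j'}\frac{\zeta_{j'}}{\zeta_j}\,\omega_{jj'}^2<\infty.
\]
Their Theorem~1 assumes (YT2), and they use (YT3) for a regression step in homogeneity analysis.
In this section we consider every condition of this form, and we also allow the scores to be grouped.

Fix $\W$ and its eigenbasis.
Partition $\mac J$ into finite sets, called \emph{cells}, each lying within one variable.
The basic case is that of single-index cells.
For cells $a$ and $b$, put
\[
z_a=\min_{j\in a}\zeta_j,\qquad \Omega_{ab}=(\omega_{jj'})_{j\in a,\,j'\in b},\qquad r_{ab}=\|\Omega_{ab}\|.
\]
For cells of different variables, $r_{ab}$ is the first canonical correlation between two finite groups of scores.

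A \emph{cost array} is a family $w_{ab}=w_{ba}\in(0,\infty]$ with $w_{ab}=\infty$ whenever $a$ and $b$ belong to the same variable.
Formulas for $w_{ab}$ below refer to cells of different variables.
We use the conventions $\infty\cdot0=0$ and $1/\infty=0$, so an infinite cost in the next condition requires $r_{ab}=0$.

\begin{Cond}\label{cond:A}
The process satisfies $\sum_{a,b}w_{ab}\,r_{ab}^2<\infty$.
\end{Cond}

Let $\mathscr X(w)$ be the class of processes that have marginal covariance $\W$ and satisfy Condition~\ref{cond:A}.

Join two cells by an edge if their cost is finite.
A walk $\pi=(a_0,\dots,a_n)$ along edges has $n$ steps and cost $w(\pi)=\prod_{l=1}^n w_{a_{l-1}a_l}$; a walk with no steps has cost one.
A \emph{path} is a walk with no repeated cell.
For a cell $o$, define
\begin{equation}\label{eq:M}
M_n(o)=\sup\Big\{\frac1{z_b\,w(\pi)}:\ b\text{ a cell},\ \pi\text{ a walk from $o$ to $b$ with at most $n$ steps}\Big\}.
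\end{equation}
This sequence depends only on the costs and the marginal eigenvalues.

\begin{Cond}\label{cond:B}
We have $\inf_{a,b}w_{ab}>0$, and for every cell $o$ there is $C<\infty$ such that
\[
M_n(o)\le C^n\,n!\qquad\text{for all }n\ge1.
\]
\end{Cond}

When the graph is connected, one cell $o$ suffices; see \eqref{eq:roots}.
The next theorem says that Condition~\ref{cond:B} describes exactly the hypotheses that can replace (YT2).

\begin{Theo}\label{thm:main}
For any $\W$, any partition into cells and any cost array $w$, the following are equivalent.
\begin{itemize}
\item[(i)] The array $w$ satisfies Condition~\ref{cond:B}.
\item[(ii)] For every $\bs X\in\mathscr X(w)$, the operator $\R$ is compact and assertions (a)--(c) hold. Here $\tilde\rho_1\ge\tilde\rho_2\ge\cdots$ are its positive eigenvalues, with orthonormal eigenfunctions $\tilde\al_1,\tilde\al_2,\dots$.
\begin{itemize}
\item[(a)] Every eigenfunction of $\R$ with a nonzero eigenvalue lies in $F_W$.
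\item[(b)] The functions $\al_k=\W^{-1/2}\tilde\al_k$ solve the successive problems \eqref{eq:problem}, and $\Var(\eta_k)=\rho_k=1+\tilde\rho_k$.
\item[(c)] $\Corr(\eta_k,\eta_l)=\delta_{kl}$.
\end{itemize}
\item[(iii)] For every Gaussian $\bs X\in\mathscr X(w)$, the first problem \eqref{eq:problem} has a maximizer.
\end{itemize}
\end{Theo}

We call $w$ \emph{valid} if it has these properties.
For $P=2$, the numbers $\tilde\rho_k$ are the ordinary canonical correlations, and the components of $\sqrt2\,\al_k$ are the ordinary weight functions.
The theorem therefore also applies to the problem of \citet{He03}.

\begin{example}\label{ex:YT}
Let $\tau_{ab}=\max\{z_a/z_b,\,z_b/z_a\}$.
Along a walk from $o$ to $b$, the product of the $\tau$'s is at least $z_o/z_b$.
Hence $w=\tau$ has $M_n(o)=1/z_o$ and is valid.
For single-index cells, Condition~\ref{cond:A} with $w=\tau$ is (YT3).
Since (YT2) implies (YT3), Theorem~1 of \citet{YT26} falls within the case of bounded $M_n$.
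\end{example}

\begin{example}\label{ex:chain}
Let $P=2$, and list the indices as $j_1=(1,1)$, $j_2=(2,1)$, $j_3=(1,2)$, and so on.
Let $\zeta_{j_m}=(m!)^{-\kappa}$ with $\kappa>0$.
Use single-index cells, with cost one for consecutive indices and infinite cost otherwise.
Writing $\omega_m=\omega_{j_mj_{m+1}}$, the sum in Condition~\ref{cond:A} is $2\sum_m\omega_m^2$.
Since $M_n(j_m)=((m+n)!)^\kappa$, its finiteness guarantees existence exactly when $\kappa\le1$.

For $\kappa=1$, (YT2) asks for $\sum_m(m+1)!\,\omega_m^2<\infty$, and compactness of the regression operator $\W^{-1}\V_\star$ asks for $m\,\omega_m^2\to0$.
Take $\omega_m=1/(4l)$ for $m=2^l$, $l\ge1$, and $\omega_m=1/(4m)$ otherwise.
Then $\W^{-1}\V_\star$ is unbounded, yet (a)--(c) hold.
\end{example}

\begin{example}
Grouping removes the need for (YT1).
Let $P=2$ and $\zeta_{pi}=i^{-2}$, and use the cells $\{(p,i):2^m\le i<2^{m+1}\}$ with $w=\tau$.
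The cost between levels $m$ and $m'$ is of order $4^{|m-m'|}$.
Suppose that $\Corr(\xi_{1i},\xi_{2i'})=\delta_{ii'}/\log(i+2)$.
Then Condition~\ref{cond:A} reduces to $\sum_m(m+1)^{-2}<\infty$, although $\R$ belongs to no Schatten class of finite order.
\end{example}

\begin{Rem}[Origin of the factorial]
If the sum in Condition~\ref{cond:A} is at most one, the arithmetic--geometric mean inequality gives $\prod w_{ab}r_{ab}^2\le n^{-n}$ along any one path of $n$ steps.
An eigenfunction, however, receives contributions from all walks, and their sum has no factorial decay in general.
The proof recovers the factor by expanding the resolvent in principal minors and rescaling each minor separately.
\end{Rem}

A two-norm argument looks for a space inside $F_W$ on which the correlation operators act.
The next proposition shows that no such space serves a whole class when $M_n$ grows faster than exponentially, as it does in Example~\ref{ex:chain}.

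\begin{prop}\label{prop:twonorm}
Let $\inf w>0$.
Suppose that a Banach space $E$ contains every $\bs e_j$, is continuously embedded in $F_W$, and satisfies $\R E\subset E$ for every $\bs X\in\mathscr X(w)$.
Then $\sup_{n\ge1}M_n(o)^{1/n}<\infty$ for every cell $o$.
\end{prop}

Theorem~\ref{thm:main} extends to other exponents, and its sufficiency part extends to rescaled blocks.

\begin{prop}\label{prop:ext}
\begin{itemize}
\item[(a)] Let $0<s\le2$. Theorem~\ref{thm:main} remains true if $r_{ab}^2$ is replaced by $r_{ab}^s$ in Condition~\ref{cond:A} and $z_b$ is replaced by $z_b^{s/2}$ in \eqref{eq:M}.
\item[(b)] Let $g_j>0$ and $D_a=\diag(g_j)_{j\in a}$. The implication (i)$\Rightarrow$(ii) remains true if $r_{ab}$ and $z_a$ are replaced by $r^g_{ab}=\|D_a\Omega_{ab}D_b^{-1}\|$ and $z_a^g=\min_{j\in a}g_j^2\zeta_j$. In this form it covers every process for which $\W^{-1}\V_\star$ is compact.
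\end{itemize}
\end{prop}

\section{Explicit conditions and their sharpness}
\label{sec:explicit}

This section asks how far the cost $\tau$ of Example~\ref{ex:YT} can be lowered.
We first observe that it cannot be lowered by an unbounded factor unless it is raised elsewhere.

\begin{prop}\label{prop:minimal}
If $w$ is valid and $w_{ab}\le C\tau_{ab}$ for all cells of different variables, then $w_{ab}\ge c\,\tau_{ab}$ for all such cells and some $c>0$.
\end{prop}

If very unequal eigenvalues are charged a higher power of their ratio, an unbounded range of ratios can be left uncharged.
For a function $L:(0,\infty)\to[1,\infty)$ and $1<\theta\le\infty$, define
\[
w^{\theta,L}_{ab}=\max\Big\{1,\ \frac{\tau_{ab}}{L(\max\{z_a,z_b\})}\Big\}^{\theta},
\]
with $1^\infty=1$.
For $\theta=\infty$, this confines the correlations to a band and asks only for square summability within it.
Let
\[
L_0(t)=\frac{\log(1/t)}{\log\log(1/t)}\quad(t\le e^{-e}),\qquad L_0(t)=e\quad(t>e^{-e}).
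\]

\begin{Theo}\label{thm:log}
Let $1<\theta\le\infty$.
\begin{itemize}
\item[(a)] If $L\le AL_0$ for a constant $A$, then $w^{\theta,L}$ is valid for every $\W$ and every partition.
\item[(b)] Use single-index cells. Suppose that, for $p=1,2$, there are infinitely many eigenvalues and $\sup_i\zeta_{pi}/\zeta_{p,i+1}<\infty$. If $L(t)/L_0(t)\to\infty$ as $t\to0$, then $w^{\theta,L}$ is not valid.
\end{itemize}
\end{Theo}

The hypothesis in (b) covers both polynomial and exponential decay of the eigenvalues.

\begin{example}
Let $\zeta_{pi}=i^{-\nu}$ with $\nu>1$.
Suppose that $\Corr(\xi_{pi},\xi_{qi'})=0$ whenever $p\ne q$ and $i'>A\,i\,L_0(1/i)^{1/\nu}$.
Since $L_0(i^{-\nu})$ and $L_0(1/i)$ are comparable, (YT1) alone then guarantees (a)--(c) of Theorem~\ref{thm:main}.
By Theorem~\ref{thm:log}(b), this statement becomes false if $A$ is replaced by any sequence $A_i\ge1$ tending to infinity.
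\end{example}

\begin{Rem}[There is no smallest valid cost]
In the setting of Theorem~\ref{thm:log}(b), both $\tau$ and $w^{2,L_0}$ are valid.
Their pointwise minimum equals one on pairs with arbitrarily large $\tau_{ab}$, so it is not valid by Proposition~\ref{prop:minimal}.
Hence no valid array is bounded by a multiple of both.
This is why the answer takes the form of a criterion and not of one best condition.
\end{Rem}

\section{Functional homogeneity analysis and its relationship to P-FMCCA}
\label{sec:hom}

In finite dimensions, homogeneity analysis and multiple-set CCA have the same solutions \citep{Car68,vdB88}.
The functional version of \citet{YT26}, called FHOMALS, minimizes
\[
\ell'(\bs\gamma,\be)=\sum_{p=1}^P\E\big[(f-\lan X_p,\beta_p\ran)^2\big],\qquad f=\eta(\bs\gamma),
\]
over $\bs\gamma,\be\in L_2^P$ with $\E[f^2]=1$.
The $k$th problem also requires $\E[ff_l]=0$ for the earlier scores $f_l$, $l<k$.
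Their Theorem~3 relates the two methods for a finite-rank truncation of $\bs X$.
Truncation can be avoided by completing the square in $\be$, as in the classical least-squares argument, because no operator then has to be inverted.

\begin{Theo}\label{thm:hom}
Let $\bs X$ be any process as in Section~\ref{sec:form}, and let $k\ge1$.
Suppose that $\al_1,\dots,\al_{k-1}$ solve the first $k-1$ problems \eqref{eq:problem} and that $\rho_k>0$.
Put $f_l=\rho_l^{-1/2}\eta_l$ for $l<k$.
Then the infimum in the $k$th FHOMALS problem is $P-\rho_k$.
A pair $(\bs\gamma,\be)$ is a minimizer if and only if
\[
\be=\rho_k^{1/2}\al_k\qquad\text{and}\qquad \eta(\bs\gamma)=\rho_k^{-1/2}\eta(\al_k)\ \text{ a.s.}
\]
for some solution $\al_k$ of the $k$th problem \eqref{eq:problem}.
\end{Theo}

By induction, the two methods have the same components, up to these scalings, as long as $\rho_k>0$.
In particular, Condition~\ref{cond:B} is also necessary and sufficient for FHOMALS to have a first component for every process in $\mathscr X(w)$.

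\section{Concluding Remarks}
\label{sec:end}

We have identified the weighted summability conditions that guarantee P-FMCCA weight functions.
The dividing line is factorial growth of $M_n$.
On one side of it all components with $\rho_k>1$ exist, and on the other even the first can fail to exist.
The same line governs functional homogeneity analysis.

Three limitations should be noted.
The criterion is exact for the classes $\mathscr X(w)$, and an individual process in an invalid class may still have weight functions.
Exponents $s>2$ are not covered, since summability of $r_{ab}^s$ does not give the bound on the operator norm that we use.
Finally, we have not studied estimation under the new conditions.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

Multiplying $w$ by a positive constant changes neither Condition~\ref{cond:A} nor Condition~\ref{cond:B}.
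Whenever $\inf w>0$, we therefore assume $w\ge1$.
Deleting a loop then does not increase the cost of a walk, so the supremum in \eqref{eq:M} may be taken over paths.

The main estimate is the following lemma, proved in Section~\ref{sec:lemmas}.
It holds for arbitrary positive numbers $z_a$.

\begin{Lemm}\label{lem:res}
Let $w\ge1$, let $o$ be a cell, and let $0<\varepsilon\le1/20$.
Let $N$ be a matrix indexed by cells, not necessarily symmetric, with nonnegative entries.
Suppose that row $o$ of $N$ is zero and that $\sum_{a,b}w_{ab}N_{ab}^2\le\varepsilon^2$.
Then $G=\sum_{n\ge0}N^n$ satisfies
\[
\Big(\sum_{a\ne o}\frac{G_{ao}^2}{z_a}\Big)^{1/2}\le16\sum_{n\ge1}(8\varepsilon)^n\Big(\frac{M_n(o)}{n!}\Big)^{1/2}.
\]
\end{Lemm}

\noindent\textbf{(i)$\Rightarrow$(ii).}
For $x\in\mac H$, let $x_a$ be its restriction to the cell $a$.

\smallskip\noindent\emph{Step 1: compactness.}
Let $K$ be a finite set of cells, and let $\Pi_K$ be the projection onto their coordinates, which has finite rank.
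Since $\|(\R x)_a\|\le\sum_br_{ab}\|x_b\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\|(I-\Pi_K)\R\|^2\le\sum_{a\notin K}\sum_br_{ab}^2.
\end{equation}
By Condition~\ref{cond:A} and $w\ge1$, the right side tends to zero as $K$ exhausts the cells.
Thus $\R$ is compact.

\smallskip\noindent\emph{Step 2: assertion (a).}
Let $\R x=\lambda x$ with $\lambda\ne0$.
The operator $\R$ is block diagonal with respect to the connected components of the graph.
The restrictions of $x$ to these components are therefore orthogonal elements of the finite-dimensional space $\ker(\R-\lambda I)$, and only finitely many are nonzero.
It suffices to treat each of them, so we assume that the graph is connected.

Fix a cell $o_*$, and let $C\ge1$ be its constant in Condition~\ref{cond:B}.
Any cell $o$ is reached from $o_*$ by a walk $\pi$, say with $d$ steps.
Prefixing this walk and using $(n+d)!\le2^{n+d}n!\,d!$, we obtain
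\begin{equation}\label{eq:roots}
M_n(o)\le w(\pi)M_{n+d}(o_*)\le c_o(2C)^nn!\qquad(n\ge1),
\end{equation}
where $c_o<\infty$ does not depend on $n$.

Put $\varepsilon=1/(20\sqrt{2C})$.
Choose a finite set $K$ with $\sum_{a\notin K}\sum_bw_{ab}r_{ab}^2\le\varepsilon^2\lambda^2$, and let $T=\lambda^{-1}(I-\Pi_K)\R$.
Then $x=\Pi_Kx+Tx$, and $\|T\|<1$ by \eqref{eq:tail}.
Hence
\begin{equation}\label{eq:neumann}
x=\sum_{n\ge0}T^n\Pi_Kx.
\end{equation}
The block $(a,b)$ of $T$ has norm $N_{ab}$, where $N_{ab}=r_{ab}/|\lambda|$ for $a\notin K$ and $N_{ab}=0$ for $a\in K$.
Induction on $n$ gives $\|(T^n\Pi_Kx)_a\|\le\sum_{o\in K}(N^n)_{ao}\|x_o\|$, and so
\begin{equation}\label{eq:dom}
\|x_a\|\le\sum_{o\in K}G_{ao}\|x_o\|.
\end{equation}
Lemma~\ref{lem:res} applies to each $o\in K$.
Its right side is finite by \eqref{eq:roots}, because $8\varepsilon\sqrt{2C}=2/5$.
Since $K$ is finite, \eqref{eq:dom} yields
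\[
\sum_jx_j^2/\zeta_j\le\sum_a\|x_a\|^2/z_a<\infty.
\]

\smallskip\noindent\emph{Step 3: assertions (b) and (c).}
This step is as in \citet{YT26}.
By (a), the functions $\al_l=\W^{-1/2}\tilde\al_l$ are defined.
For $x=\W^{1/2}\al$, Proposition~\ref{prop:basic}(a) gives
\[
\lan\al,\W\al\ran=\|x\|^2,\qquad \ell(\al)=\lan x,(I+\R)x\ran,\qquad \E[\eta(\al)\eta(\al_l)]=(1+\tilde\rho_l)\lan x,\tilde\al_l\ran.
\]
Thus the $k$th problem maximizes $1+\lan x,\R x\ran$ over unit vectors $x\in F_W$ orthogonal to $\tilde\al_1,\dots,\tilde\al_{k-1}$.
By the spectral theorem the value is at most $1+\tilde\rho_k$, and $x=\tilde\al_k$ attains it.
The third identity gives (c).

\medskip\noindent\textbf{(ii)$\Rightarrow$(iii).}
If $\R=0$, every normalized $\al$ is a maximizer.
Otherwise some $\omega_{jj'}$ is nonzero, and the quadratic form of $\R$ is positive at one of $\bs e_j\pm\bs e_{j'}$.
The compact operator $\R$ then has a positive eigenvalue, and (b) applies.

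\medskip\noindent\textbf{(iii)$\Rightarrow$(i).}
We suppose that Condition~\ref{cond:B} fails and construct a counterexample.
In each cell $a$, choose an index $j(a)$ with $\zeta_{j(a)}=z_a$.
Let $N$ be a symmetric matrix on the cells with $\|N\|\le1$ and $\sum w_{ab}N_{ab}^2<\infty$.
Set $\omega_{j(a)j(b)}=N_{ab}$, and set all other correlations to zero.
By Proposition~\ref{prop:basic}(c), this defines a Gaussian process in $\mathscr X(w)$.
Our matrices $N$ will be nonzero with nonnegative entries, so any maximizer of the quadratic form of $\R$ is supported on the indices $j(a)$.
By Proposition~\ref{prop:basic}(b), it suffices to find $N$ such that no unit vector $u$ with $\sum_au_a^2/z_a<\infty$ maximizes $\lan u,Nu\ran$ over the unit sphere.

\smallskip\noindent\emph{Case 1: $\inf w=0$.}
Choose distinct edges $\{a_m,b_m\}$, $m\ge1$, with summable costs.
After passing to a subsequence, either they are pairwise disjoint or they share one cell.

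If they are disjoint, put $N_{a_mb_m}=N_{b_ma_m}=m/(m+1)$ and let the other entries vanish.
Then $\|N\|=1$, and the supremum of the quadratic form is one and is not attained.

Suppose instead that $a_m=a$ for all $m$.
Since $z_{b_m}\to0$, we may assume $\sum_mz_{b_m}\le1$.
Put $N_{ab_m}=N_{b_ma}=t_m=z_{b_m}^{1/2}$ and let the other entries vanish.
Then $\|N\|=\|t\|\le1$.
A maximizer of $\lan u,Nu\ran=2u_a\sum_mt_mu_{b_m}$ has $|u_{b_m}|=t_m/(\sqrt2\|t\|)$, so $\sum_mu_{b_m}^2/z_{b_m}=\infty$.

\smallskip\noindent\emph{Case 2: $w\ge1$, and the growth bound fails at a cell $o$.}
For $m\ge1$, let $\Lambda_m=\max\{2e\,4^m,1/z_o\}$.
There is $n\ge1$ with $M_n(o)>\Lambda_m^nn!$.
Hence there is a path $\pi_m$ from $o$ to a cell $b_m$, with $n_m\le n$ steps, such that
\begin{equation}\label{eq:badpath}
\frac1{z_{b_m}w(\pi_m)}>\Lambda_m^nn!\ge\Lambda_m^{n_m}n_m!\ge\Big(\frac{\Lambda_mn_m}{e}\Big)^{n_m}.
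\end{equation}
Here $n_m\ge1$, because $\Lambda_m\ge1/z_o$.
Define $N_{ab}\ge0$ by
\begin{equation}\label{eq:N}
N_{ab}^2=\sum_{m\ge1}\frac{2^{-m}}{2n_mw_{ab}}\,\mathbf 1\big\{\{a,b\}\text{ is an edge of }\pi_m\big\}.
\end{equation}
Then $\sum_{a,b}w_{ab}N_{ab}^2=1$, so $\|N\|\le1$.

Let $u$ be a unit maximizer of the quadratic form, with value $\lambda\in(0,1]$.
Its entrywise absolute value is also a maximizer, so we may take $u\ge0$.
A maximizer satisfies $Nu=\lambda u$, and therefore $u_a\ge N_{ab}u_b$ for all $a,b$.
Some cell on one of the paths has a positive coordinate.
Following that path backward gives $u_o>0$.
Following $\pi_m$ forward and using \eqref{eq:badpath}, we get
\begin{equation}\label{eq:blow}
\frac{u_{b_m}^2}{z_{b_m}}\ge\frac{u_o^2}{z_{b_m}w(\pi_m)}\Big(\frac{2^{-m}}{2n_m}\Big)^{n_m}\ge u_o^2\Big(\frac{2^{-m}\Lambda_m}{2e}\Big)^{n_m}\ge2^mu_o^2.
\end{equation}
The terms of $\sum_au_a^2/z_a$ are thus unbounded. \qed

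\subsection{Proof of Theorem~\ref{thm:log}}

(a) We may take $A\ge1$.
Since $w^{\infty,L}\ge w^{2,L}$, and $w^{\theta,L}\ge A^{-\theta}w^{\theta,L_0}$ for finite $\theta$, it suffices to verify Condition~\ref{cond:B} for $w=w^{\theta,L_0}$ with $\theta<\infty$.

Consider a walk $\pi=(a_l)$ from $a_0=o$ with at most $n$ steps.
Put
\[
v_l=\log(1/z_{a_l}),\qquad \Phi=\max_lv_l,\qquad c=\log w(\pi)\ge0,\qquad\delta=1-1/\theta.
\]
The walk contributes at most $e^{\Phi-c}$ to \eqref{eq:M}.
If $c\ge\Phi$ or $\Phi\le\max\{e,2v_0/\delta\}$, this is bounded by a constant depending only on $o$ and $\theta$.
Assume that neither holds.
Since $L_0$ is nonincreasing, each step satisfies
\[
v_l-v_{l-1}\le\log\tau_{a_{l-1}a_l}\le\log\frac{\Phi}{\log\Phi}+\frac1\theta\log w_{a_{l-1}a_l}.
\]
Both terms on the right are nonnegative.
Summing up to a step at which $\Phi$ is attained gives
\begin{equation}\label{eq:Phi}
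\Phi\le v_0+n\log\frac\Phi{\log\Phi}+\frac c\theta.
\end{equation}
As $c<\Phi$, $v_0<\delta\Phi/2$ and $\log\Phi>1$, it follows that $\delta\Phi/2\le n\log\Phi$.
That is, $\Phi/\log\Phi\le2n/\delta$.
Substituting this in \eqref{eq:Phi}, we obtain
\[
e^{\Phi-c}\le z_o^{-1}(2n/\delta)^n\le z_o^{-1}(2e/\delta)^nn!.
\]

\noindent(b) Let $\Lambda\ge1$ bound the ratios $\zeta_{pi}/\zeta_{p,i+1}$ for $p=1,2$.
Choose $0<t_0\le\min\{\zeta_{11},\zeta_{21},e^{-e}\}$ such that $L\ge e\Lambda$ on $(0,t_0]$.
We build a walk alternating between the first two variables, starting from a cell $a_0$ with $z_{a_0}\le t_0$.
Given $a_n$, with $t=z_{a_n}$, let $a_{n+1}$ be the last index of the other variable whose eigenvalue is at least $t/L(t)$.
Then
\[
t/L(t)\le z_{a_{n+1}}\le\Lambda t/L(t)\le t/e.
\]
Every step therefore has cost one.
The numbers $v_n=\log(1/z_{a_n})$ satisfy $v_n\ge n+e$ and
\begin{equation}\label{eq:rec}
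v_{n+1}-v_n\ge\log\frac{v_n}{\log v_n}+d_n,\qquad d_n=\log\frac{L(z_{a_n})}{\Lambda L_0(z_{a_n})}\to\infty.
\end{equation}
For large $n$ the right side is at least $\frac12\log n$, so eventually $v_n\ge\frac14n\log n$.
Since $v/\log v$ increases on $[e,\infty)$, eventually $v_n/\log v_n\ge n/8$.
A second use of \eqref{eq:rec} gives $v_{n+1}-v_n-\log(n+1)\to\infty$.
Averaging, we find $(v_n-\log n!)/n\to\infty$.
As $M_n(a_0)\ge e^{v_n}$, Condition~\ref{cond:B} fails. \qed

\subsection{Proof of Theorem~\ref{thm:hom}}

Let $\mac E_l=\{\al\in L_2^P:\lan\al,\W\al_i\ran=0\text{ for all }i<l\}$.
We first show by induction that $\V\al_l=\rho_l\W\al_l$ for $l<k$.
Suppose this holds for all $i<l$.
Since $\rho_i\ge\rho_k>0$, the orthogonality constraints of the $l$th problem say that $\al\in\mac E_l$.
In particular, $\al_1,\dots,\al_l$ are $\W$-orthonormal.
The quadratic form of $\rho_l\W-\V$ is nonnegative on $\mac E_l$ and vanishes at $\al_l$.
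By the Cauchy--Schwarz inequality for this form, $(\rho_l\W-\V)\al_l$ is orthogonal to $\mac E_l$.
It is also orthogonal to $\al_1,\dots,\al_{l-1}$, and these span $L_2^P$ together with $\mac E_l$.
This completes the induction.
It follows that the orthogonality constraints of the $k$th problem say that $\al\in\mac E_k$.

Let $(\bs\gamma,\be)$ be feasible for the $k$th FHOMALS problem.
Write $\be=\be'+\sum_{l<k}b_l\al_l$ with $\be'\in\mac E_k$, and put $t=\lan\be',\W\be'\ran^{1/2}$.
Since $f$ has unit variance and is uncorrelated with each $\eta_l$,
\[
\E[f\eta(\be)]=\E[f\eta(\be')]\le\ell(\be')^{1/2}\le\rho_k^{1/2}t.
\]
Consequently,
\[
\ell'(\bs\gamma,\be)=P-2\E[f\eta(\be)]+\lan\be,\W\be\ran\ge P-\rho_k+(t-\rho_k^{1/2})^2+\sum_{l<k}b_l^2.
\]
If $\ell'=P-\rho_k$, then all $b_l$ vanish, $t^2=\rho_k$, $\ell(\be)=\rho_k^2$ and $f=\eta(\be)/\rho_k$ a.s.
Thus $\al_k=\rho_k^{-1/2}\be$ solves \eqref{eq:problem}, and the pair has the stated form.

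Conversely, let $\al$ be feasible for \eqref{eq:problem} with $\ell(\al)>0$.
The pair $\bs\gamma=\ell(\al)^{-1/2}\al$, $\be=\ell(\al)^{1/2}\al$ is feasible and has loss $P-\ell(\al)$.
Hence the infimum is $P-\rho_k$.
Since the loss and the constraints depend on $\bs\gamma$ only through $f$, every pair of the stated form is a minimizer. \qed

\clearpage
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs of Lemmas}
\label{sec:lemmas}

Expanding a resolvent in minors and applying Hadamard's inequality is the method of \citet{Fr03}.
\citet{Carl21} extended it to square-integrable kernels with the diagonal removed, and the rate $n^{-n/2}$ below is the rate of that theory.
Conjugation by a function of a path distance is the device behind the decay estimates of \citet{CT73} and \citet{Ag82}.
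Here we use a different conjugation for each minor.
We therefore need a bound that allows a different matrix for each index set and does not rely on cancellation between sets.

\begin{Lemm}\label{lem:minors}
Let $U$ be a matrix on a finite set $J$ with nonnegative entries, zero diagonal and $\sum_{a,b}U_{ab}^2\le\sigma^2$, where $\sigma>0$.
Let $n\ge1$.
For each $S\subset J$ with $|S|=n$, let $A^S$ be a real $S\times S$ matrix with $|A^S_{ab}|\le U_{ab}$.
Then
\[
\sum_{|S|=n}|\det A^S|\le(2e\sigma)^n\,n^{-n/2}.
\]
\end{Lemm}

\subsection{Proof of Lemma~\ref{lem:minors}}

By homogeneity, take $\sigma=1$.
Put $\mu_b=\sum_aU_{ab}^2$.
If $\mu_b=0$, every $A^S$ with $b\in S$ has a zero column, so we discard such indices.
On the remaining indices, put $Q_{ab}=U_{ab}^2/\mu_b$.
Then
\[
\sum_a\mu_a\le1,\qquad\sum_aQ_{ab}\le1\ \text{ for each }b,\qquad Q_{aa}=0.
\]
Divide column $b$ of $A^S$ by $\mu_b^{1/2}$ and apply Hadamard's inequality to the rows.
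This gives
\[
|\det A^S|^2\le\prod_{a\in S}\Big(\mu_a\sum_{b\in S,\,b\ne a}Q_{ab}\Big).
\]
For any $n$-tuple $(a_1,\dots,a_n)$ of indices, define
\[
s_l^-=n\mu_{a_l}+\sum_{i<l}Q_{a_la_i},\qquad s_l^+=n\mu_{a_l}+\sum_{i>l}Q_{a_la_i}.
\]
Expanding the product shows that $\mu_{a_l}\sum_{i\ne l}Q_{a_la_i}\le s_l^-s_l^+/n$.
Each $S$ has $n!$ orderings.
Enlarging the sum to all tuples and applying the Cauchy--Schwarz inequality, we obtain
\[
n!\sum_{|S|=n}|\det A^S|\le n^{-n/2}\Big(\sum_{a_1,\dots,a_n}\prod_ls_l^-\Big)^{1/2}\Big(\sum_{a_1,\dots,a_n}\prod_ls_l^+\Big)^{1/2}.
\]
The factor $s_l^-$ depends only on $a_1,\dots,a_l$, and its sum over $a_l$ is at most $n+l-1\le2n$.
Summing over $a_n$, then $a_{n-1}$, and so on, bounds the first sum on the right by $(2n)^n$.
Summing in the opposite order gives the same bound for the second.
The inequality $n!\ge(n/e)^n$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:res}}

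Write $M_n=M_n(o)$.
We may assume that all $M_n$ are finite.
Each entry of $G$ is a sum of nonnegative products over walks.
By monotone convergence, it suffices to prove the bound, with the same numbers $M_n$, for the restriction of $N$ to a finite set $J$ of cells containing $o$.

Put $U_{ab}=w_{ab}^{1/2}N_{ab}$.
Then $N_{ab}\le U_{ab}$ and $\sum U_{ab}^2\le\varepsilon^2$, so $G=(I-N)^{-1}$.
The diagonal of $U$ is zero because $w_{aa}=\infty$.
For a matrix $A$ on $J$ with principal submatrices $A_S$, we have
\begin{equation}\label{eq:expand}
\det(I-A)=\sum_{S\subset J}(-1)^{|S|}\det A_S,
\end{equation}
where the empty set contributes one.
Lemma~\ref{lem:minors} therefore gives
\begin{equation}\label{eq:den}
\det(I-N)\ge1-\sum_{n\ge1}(2e\varepsilon)^n\ge\tfrac12.
\end{equation}

Let $y\in\mathbb R^J$ satisfy $\|y\|\le1$ and $y_o=0$.
Let $N'$ be obtained from $N$ by replacing its zero row $o$ with $(y_bz_b^{-1/2})_{b\in J}$.
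The formula for the determinant of a rank-one perturbation gives
\[
\det(I-N')=\det(I-N)\Big(1-\sum_ay_az_a^{-1/2}G_{ao}\Big).
\]
If $o\notin S$, then $N'_S=N_S$.
If $o\in S$, then $\det N_S=0$.
Also $N'_{oo}=0$.
By \eqref{eq:expand} and \eqref{eq:den},
\begin{equation}\label{eq:num}
\Big|\sum_ay_az_a^{-1/2}G_{ao}\Big|\le2\sum_{n\ge1}\ \sum_{S\ni o,\ |S|=n+1}|\det N'_S|.
\end{equation}

Fix $S\ni o$ with $|S|=n+1$.
For $a\in S$, define
\[
h(a)=\max\Big\{\frac1{z_b\,w(\pi)}:\ b\in S,\ \pi\text{ a walk from $a$ to $b$ inside }S\Big\}.
\]
Since $w\ge1$, the maximum is attained on a path, and a path in $S$ has at most $n$ steps.
We have
\[
h(o)\le M_n,\qquad h(b)\ge1/z_b,\qquad h(a)\le w_{ab}\,h(b).
\]
The second inequality comes from the walk with no steps.
The third comes from prefixing the step from $b$ to $a$ to a walk that starts at $a$.

The matrix $B_{ab}=h(a)^{1/2}N'_{ab}\,h(b)^{-1/2}$, $a,b\in S$, has the same determinant as $N'_S$, and
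\[
|B_{ab}|\le U_{ab}\quad(a\ne o),\qquad |B_{ob}|\le M_n^{1/2}|y_b|.
\]
Let $A^S$ be $B$ with row $o$ multiplied by $\varepsilon M_n^{-1/2}$.
Let $U'$ be $U$ with row $o$ replaced by $(\varepsilon|y_b|)_{b\in J}$.
Then $|A^S_{ab}|\le U'_{ab}$.
The matrix $U'$ does not depend on $S$, has zero diagonal, and satisfies $\sum(U'_{ab})^2\le2\varepsilon^2$.
Apply Lemma~\ref{lem:minors}, taking $A^S=0$ when $o\notin S$.
Since $2\sqrt2\,e<8$ and $(n+1)^{n+1}\ge n!$,
\[
\sum_{S\ni o,\ |S|=n+1}|\det N'_S|\le\frac{M_n^{1/2}}{\varepsilon}\,\frac{(8\varepsilon)^{n+1}}{(n+1)^{(n+1)/2}}\le8\,(8\varepsilon)^n\Big(\frac{M_n}{n!}\Big)^{1/2}.
\]
Insert this in \eqref{eq:num} and take the supremum over $y$. \qed

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:basic}}

(a) For finitely supported $x$, put $Y_p=\sum_ix_{pi}\zeta_{pi}^{-1/2}\xi_{pi}$.
Then $\sum_p\E[Y_p^2]=\|x\|^2$, and
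\[
0\le\|x\|^2+\sum_{j,j'}\omega_{jj'}x_jx_{j'}=\E\Big[\Big(\sum_pY_p\Big)^2\Big]\le P\|x\|^2.
\]
Thus the symmetric matrix defines a bounded operator.
The two sides of the factorization have the same entries in the basis $(\bs e_j)$, and both are self-adjoint and vanish on $\ker\W$.

(b) By (a), the first problem maximizes $1+\lan x,\R x\ran$ over unit vectors $x=\W^{1/2}\al\in F_W$.
These vectors are dense in the unit sphere of $\mac H$, so the two suprema agree.

(c) Let $\Omega$ be the given matrix.
Since $I+\Omega$ is nonnegative definite, there is a centered Gaussian family $(Z_j)$ with this covariance.
The series $\bs X=\sum_j\zeta_j^{1/2}Z_j\bs e_j$ converges in mean square because $\sum_j\zeta_j<\infty$.
It has the required covariance. \qed

\subsection{Proof of Proposition~\ref{prop:twonorm}}

Assume $w\ge1$.
Let $\mac Y$ be the Hilbert space of symmetric matrices $N$ on the cells with $\|N\|_w^2=\sum w_{ab}N_{ab}^2<\infty$.
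Let them act on $\mac H$ through the indices $j(a)$, as in the proof of Theorem~\ref{thm:main}.
Then $\|N\|\le\|N\|_w$, and each element of the unit ball of $\mac Y$ is the operator $\R$ of a process in $\mathscr X(w)$.
Hence every $N\in\mac Y$ leaves $E$ invariant.

Since $E$ is continuously embedded in $\mac H$, the closed graph theorem shows that each $N$ is bounded on $E$.
Applied again, to the map $N\mapsto N|_E$, it gives $\|N\|_{E\to E}\le C_1\|N\|_w$.
For an edge $\{a,b\}$, take the matrix with ones at $(a,b)$ and $(b,a)$ and zeros elsewhere.
We obtain $\|\bs e_{j(b)}\|_E^2\le2C_1^2w_{ab}\|\bs e_{j(a)}\|_E^2$.
Along a walk $\pi$ of $n$ steps from $o$ to $b$, the embedding in $F_W$ then gives
\[
1/z_b\le C_2\|\bs e_{j(b)}\|_E^2\le C_2(2C_1^2)^n\,w(\pi)\,\|\bs e_{j(o)}\|_E^2.
\]
This bounds $M_n(o)$ exponentially in $n$. \qed

\subsection{Proof of Proposition~\ref{prop:ext}}

(a) For sufficiency, assume $w\ge1$ and $\sum w_{ab}r_{ab}^s<\infty$.
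On the edges, choose symmetric numbers $t_{ab}>0$ with $t_{ab}\ge w_{ab}r_{ab}^s$ and $t=\sum t_{ab}<\infty$.
Put $\kappa=2/s-1\ge0$, and define new costs on the same edges by
\[
w'_{ab}=w_{ab}^{2/s}(t/t_{ab})^\kappa\ge1.
\]
Then $w'_{ab}r_{ab}^2\le t^\kappa t_{ab}$, so the process lies in $\mathscr X(w')$.
On a path $\pi$ from $o$ to $b$ with $n\ge1$ steps, the arithmetic--geometric mean inequality shows that the product of the factors $t/t_{aa'}$ over its edges is at least $n^n\ge n!$.
Therefore
\[
\frac1{z_bw'(\pi)}\le\big(z_b^{s/2}w(\pi)\big)^{-2/s}(n!)^{-\kappa}\le(C^nn!)^{2/s}(n!)^{-\kappa}=C^{2n/s}n!.
\]
Thus $w'$ satisfies Condition~\ref{cond:B}, and Theorem~\ref{thm:main} applies.

For necessity, the constructions in Case~1 have $r_{ab}\le1$ on edges with summable costs, so they work for every $s$.
In Case~2, choose the paths in \eqref{eq:badpath} with $z_{b_m}^{s/2}$ in place of $z_{b_m}$, and let the right side of \eqref{eq:N} define $N_{ab}^s$.
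Then $\sum N_{ab}^2\le\sum w_{ab}N_{ab}^s=1$, and \eqref{eq:blow} becomes $(u_{b_m}^2/z_{b_m})^{s/2}\ge2^mu_o^s$.

(b) The number $r_{ab}^2$ is the spectral radius of $\Omega_{ab}\Omega_{ba}$.
This matrix is similar to $(D_a\Omega_{ab}D_b^{-1})(D_b\Omega_{ba}D_a^{-1})$, so $r_{ab}^2\le r^g_{ab}r^g_{ba}$.
Hence $\sum r_{ab}^2\le\sum(r^g_{ab})^2<\infty$, and Step~1 of the proof of Theorem~\ref{thm:main} applies.

In Step~2, choose $K$ so large that both $\|T\|<1$ and $\sum_{a\notin K}\sum_bw_{ab}(r^g_{ab})^2\le\varepsilon^2\lambda^2$.
The expansion \eqref{eq:neumann} is unchanged.
Define $N$ from $r^g$, and estimate each term of the expansion in the norm $\|D_a\,\cdot\,\|$ on the cell $a$.
In place of \eqref{eq:dom}, this gives $\|D_ax_a\|\le\sum_{o\in K}G_{ao}\|D_ox_o\|$.
Lemma~\ref{lem:res} with $z^g$ then yields
\[
\sum_jx_j^2/\zeta_j\le\sum_a\|D_ax_a\|^2/z_a^g<\infty.
\]
Step~3 is unchanged.

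Finally, suppose that $B=\W^{-1}\V_\star$ is compact on $\mac H$.
Take $g_j=\zeta_j^{-1/2}$ and $w=1$.
Then $z^g_a=1$, so $M_n(o)=1$, and $r^g_{ab}$ is the norm of the block $(a,b)$ of $B$.
By compactness, there are integers $0=i_0<i_1<\cdots$ such that the projection $\Pi_m$ onto the indices $(p,i)$ with $i\le i_m$ satisfies
\[
\|(I-\Pi_m)B\|\le2^{-m}\|B\|,\qquad\|B(I-\Pi_m)\|\le2^{-m}\|B\|.
\]
Take as cells the nonempty sets $\{(p,i)\in\mac J:i_m<i\le i_{m+1}\}$, one for each $p$ and $m$.
A block between levels $m$ and $m'$ has norm at most $2^{-\max\{m,m'\}}\|B\|$.
Hence $\sum(r^g_{ab})^2<\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:minimal}}

Fix cells $o$ and $o'$ of different variables; if there are none, there is nothing to prove.
With $\bar z=\max_az_a$, we have $\tau_{ab}\le\bar z^2/(z_az_b)$.
Every cell $a$ is therefore reached from $o$, directly or through $o'$, by a walk of at most two steps and of cost at most $C'/z_a$.
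Here $C'$ does not depend on $a$.
Append a step to a cell $b$ whose variable differs from that of $a$.
By \eqref{eq:M} and Condition~\ref{cond:B},
\[
\frac{z_a}{C'z_bw_{ab}}\le M_3(o)<\infty.
\]
Exchanging $a$ and $b$ gives $w_{ab}\ge\tau_{ab}/(C'M_3(o))$. \qed

\end{document}
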